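# Hierarchical Average Reward Policy Gradients by Telescoping

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical average reward option-critic theorem of Dharmavaram, Riemer, and Bhatnagar gives the gradient of the long-run reward for an option hierarchy of any depth with shared parameters. We give a short, self-contained proof. We freeze the critic, let a perturbed agent run in its steady state, and record how the critic's value changes at each decision inside one time step. These changes must sum to zero on average. Written out, this fact is an exact formula for the change in average reward, and its first-order part is the theorem. The proof invokes no earlier policy gradient theorem, and it differentiates no value function, stationary distribution, or product of probabilities.

## Introduction

An agent that uses temporal abstractions makes several decisions between two primitive actions: which options to abandon, and which to start in their place. Bacon, Harb, and Precup (2017) showed how to learn options by gradient ascent. Riemer, Liu, and Tesauro (2018) extended this to hierarchies of any depth, and Riemer et al. (2020) allowed all components to share parameters. Dharmavaram, Riemer, and Bhatnagar (2019), henceforth DRB, obtained the gradient for the average reward criterion. That result, their Theorem 1, is the one we prove. Their separate result on two-timescale convergence is not treated here.

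DRB differentiate the Bellman equations, expand nested products of termination and selection probabilities, and regroup the terms. Shorter routes treat the hierarchy as one policy on an augmented space (Levy and Shimkin 2011) or as a network of coagents (Kostas, Nota, and Thomas 2020). The simplest proof we know is that of Shokrian Zini et al. (2020), written for discounted rewards. It regards a whole sequence of internal decisions as one action and then proceeds in four steps:

1. Invoke the policy gradient theorem of Sutton et al. (2000).
2. Differentiate the product of probabilities along the sequence.
3. Sum out the decisions before and after each differentiated factor, the latter by iterating a Bellman equation.
4. Identify the resulting weights and values for an option hierarchy.

We replace the first three steps, including the theorem they start from, by one telescoping sum. Its terms already have the required form. For example, consider an option that terminates with probability $\beta$. If continuing is worth $Q$ and terminating is worth $Q-A$, the decision is worth $Q-\beta A$. Changing $\beta$ by $\Delta\beta$, with the values frozen, changes this by

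$$-\Delta\beta\,A .$$

Weighted by the probability that the decision is reached, this is the termination term of the theorem. The other terms arise in the same way.

The ingredients are known. Comparing two Markov chains through the values of one of them goes back at least to Schweitzer (1968), and the telescoping argument is that of Kakade and Langford (2002). Cao (2004) develops difference and derivative formulas together; Arda and Eryilmaz (2026, Appendix B.3) give a recent derivation of one from the other for flat policies. Values for the individual decisions within a time step appear in Shokrian Zini et al. (2020) and Liu and Jing (2026). Our contribution is to telescope over those decisions, which removes the algebra of the hierarchy.

## Policy Gradient with Shared Parameters

First, we fix the setting. The sets of states, actions and options are finite; infinite state spaces are discussed at the end of the Appendix. Following DRB, $o^0$ is a single super-option with $\beta^0=0$, and $o^N=a$ is the primitive action, with policy $\pi^N=\pi$. We abbreviate the active options $o^{0:N-1}$ to $o$. A time step from $(s,o)$ to $(s',o')$ has four phases.

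1. **Action.** The agent draws $a\sim\pi(\cdot|s,o)$.
2. **Move.** It receives $r(s,a)$, and the environment draws $s'\sim P(\cdot|s,a)$.
3. **Tests.** For $\ell=N-1,N-2,\dots$, option $o^\ell$ terminates with probability $\beta^\ell(s',o^{0:\ell})$. Testing stops at the first option $o^i$ that survives.
4. **Selections.** The agent keeps $o'^{0:i}=o^{0:i}$ and draws $o'^\ell\sim\pi^\ell(\cdot|s',o'^{0:\ell-1})$ for $\ell=i+1,\dots,N-1$.

As the statement of DRB presupposes, the chain on pairs $(s,o)$ has a unique stationary distribution $d$ at the parameter $\theta$ under study. It may be periodic and may have transient states. Put

$$\mu_\Omega(s,o,s')=d(s,o)\sum_a\pi(a|s,o)P(s'|s,a),\qquad J=\sum_{s,o,a}d(s,o)\,\pi(a|s,o)\,r(s,a).$$

At other parameters, these quantities may be formed from any stationary distribution.

With $Q_\Omega(s,o^{0:N})$ standing for $Q_U(s,o,a)$, the values and advantages are defined by

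$$Q_\Omega(s,o^{0:\ell-1})=\sum_{o^\ell}\pi^\ell(o^\ell|s,o^{0:\ell-1})\,Q_\Omega(s,o^{0:\ell}),\qquad 1\le\ell\le N,\tag{1}$$

$$Q_U(s,o,a)=r(s,a)-J+\sum_{s'}P(s'|s,a)\,W(s',o),\tag{2}$$

$$W(s,o^{0:\ell})=\sum_{i=0}^{\ell}\big(1-\beta^i(s,o^{0:i})\big)\,Q_\Omega(s,o^{0:i})\prod_{k=i+1}^{\ell}\beta^k(s,o^{0:k}),\tag{3}$$

$$A_\Omega(s,o^{0:\ell})=Q_\Omega(s,o^{0:\ell})-W(s,o^{0:\ell-1}).\tag{4}$$

These are the definitions of DRB. We have only given the name $W$ to the sum inside their advantage function. For $\ell=N-1$ it equals their value upon arrival, $U$.

**Theorem 1 (Hierarchical Average Reward Option-Critic Policy Gradient; DRB).** *Let $N\ge1$, and let every $\pi^\ell$ and $\beta^\ell$ be differentiable in the shared parameter at $\theta$. Then $J$ is differentiable at $\theta$, and*

$$
\begin{aligned}
\frac{\partial J}{\partial\theta}=\sum_{s,o,s'}\mu_\Omega(s,o,s')\Bigg(&\sum_a\frac{\partial\pi(a|s,o)}{\partial\theta}\,Q_U(s,o,a)
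-\sum_{\ell=1}^{N-1}B^{\ell+1}\,\frac{\partial\beta^\ell(s',o^{0:\ell})}{\partial\theta}\,A_\Omega(s',o^{0:\ell})\\
&+\sum_{\ell=1}^{N-1}B^{\ell}\sum_{o'^{0:\ell}}P_{\pi,\beta}(o'^{0:\ell-1}|s',o^{0:\ell-1})\,\frac{\partial\pi^\ell(o'^\ell|s',o'^{0:\ell-1})}{\partial\theta}\,Q_\Omega(s',o'^{0:\ell})\Bigg).
\end{aligned}\tag{5}
$$

*Here $B^\ell=\prod_{k=\ell}^{N-1}\beta^k(s',o^{0:k})$ is the probability that levels $\ell,\dots,N-1$ all terminate, with $B^N=1$. Given that they do, $P_{\pi,\beta}(o'^{0:\ell-1}|s',o^{0:\ell-1})$ is the probability that the next options at levels $0,\dots,\ell-1$ are $o'^{0:\ell-1}$.*

*Proof.* See the Appendix. ∎

DRB print a single sum over $o'^{0:N-1}$ in front of the last two terms. Each term must be summed only over the new options that occur in it, as in (5). The worked example below shows that summing over the unused indices as well would overcount.

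## Exact Performance Difference

Next, we state the identity behind Theorem 1. Let $\tilde\theta$ be any other parameter. A tilde marks a quantity computed at $\tilde\theta$, and we write $\Delta\pi^\ell=\tilde\pi^\ell-\pi^\ell$ and $\Delta\beta^\ell=\tilde\beta^\ell-\beta^\ell$. The values and advantages remain those of $\theta$.

**Theorem 2 (Hierarchical Performance Difference).** *With no differentiability assumption,*

$$
\begin{aligned}
\tilde J-J=\sum_{s,o,s'}\tilde\mu_\Omega(s,o,s')\Bigg(&\sum_a\Delta\pi(a|s,o)\,Q_U(s,o,a)
-\sum_{\ell=1}^{N-1}\tilde B^{\ell+1}\,\Delta\beta^\ell(s',o^{0:\ell})\,A_\Omega(s',o^{0:\ell})\\
&+\sum_{\ell=1}^{N-1}\tilde B^{\ell}\sum_{o'^{0:\ell}}\tilde P_{\pi,\beta}(o'^{0:\ell-1}|s',o^{0:\ell-1})\,\Delta\pi^\ell(o'^\ell|s',o'^{0:\ell-1})\,Q_\Omega(s',o'^{0:\ell})\Bigg).
\end{aligned}\tag{6}
$$

*Proof.* See the Appendix. ∎

## Worked Example

Finally, we check (5) in a case that can be solved by hand. Take one state and $N=3$. Level 1 has options $0$ and $1$. Option $j$ always plays action $j$, earns reward $j$, and terminates with probability $b_j$. The policy $\pi^1$ selects option $1$ with probability $p$. Level 2 has two options that are chosen uniformly, always terminate, and affect nothing.

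Let $\theta=(p,b_0,b_1)\in(0,1)^3$ and $D=b_0p+b_1(1-p)$. The level 1 options have stationary probabilities $d_0=b_1(1-p)/D$ and $d_1=b_0p/D=J$. The value of option $1$ exceeds that of option $0$ by $1/D$, so options $0$ and $1$ have advantages $-p/D$ and $(1-p)/D$. Formula (5) gives

$$\frac{\partial J}{\partial\theta}=\frac1D\big(d_0b_0+d_1b_1,\ d_0p,\ -d_1(1-p)\big)=\frac1{D^2}\big(b_0b_1,\ b_1p(1-p),\ -b_0p(1-p)\big),$$

which is the gradient of $b_0p/D$. Summing the termination and selection terms over all of $o'^{0:2}$ would double the first coordinate and quadruple the other two.

## Conclusion and Future Work

The hierarchical average reward gradient expresses one fact: in steady state, a frozen critic has no net drift over a time step. Each term of the gradient is the drift caused by one kind of decision, weighted by how often that decision is made. Neither the depth of the hierarchy nor the sharing of parameters adds work to the proof. Since (6) is exact for updates of any size, it may also be useful for designing trust-region methods for option hierarchies.

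## References

Arda, E., and Eryilmaz, A. 2026. Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117.

Bacon, P.-L.; Harb, J.; and Precup, D. 2017. The option-critic architecture. In *AAAI*.

Cao, X.-R. 2004. The potential structure of sample paths and performance sensitivities of Markov systems. *IEEE Transactions on Automatic Control* 49(12).

Dharmavaram, A.; Riemer, M.; and Bhatnagar, S. 2019. Hierarchical average reward policy gradient algorithms. arXiv:1911.08826.

Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. In *ICML*.

Kostas, J. E.; Nota, C.; and Thomas, P. S. 2020. Asynchronous coagent networks. In *ICML*.

Levy, K. Y., and Shimkin, N. 2011. Unified inter and intra options learning using policy gradient methods. In *EWRL*.

Liu, B., and Jing, Y. 2026. On semi-Markov suboptimality in hierarchical reinforcement learning. arXiv:2610.05338.

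Riemer, M.; Cases, I.; Rosenbaum, C.; Liu, M.; and Tesauro, G. 2020. On the role of weight sharing during deep option learning. In *AAAI*.

Riemer, M.; Liu, M.; and Tesauro, G. 2018. Learning abstract options. In *NeurIPS*.

Schweitzer, P. J. 1968. Perturbation theory and finite Markov chains. *Journal of Applied Probability* 5(2).

Shokrian Zini, M.; Pedramfar, M.; Riemer, M.; Moradipari, A.; and Liu, M. 2020. Coagent networks revisited. arXiv:2001.10474.

Sutton, R. S.; McAllester, D.; Singh, S.; and Mansour, Y. 2000. Policy gradient methods for reinforcement learning with function approximation. In *Advances in Neural Information Processing Systems 12*.

## Appendix

### The Value Functions

Splitting off the term $i=\ell$ in (3) and using (4) gives, for $1\le\ell\le N-1$,

$$W(s,o^{0:\ell})=Q_\Omega(s,o^{0:\ell})-\beta^\ell(s,o^{0:\ell})\,A_\Omega(s,o^{0:\ell}).\tag{7}$$

Also $W(s,o^0)=Q_\Omega(s,o^0)$, since $\beta^0=0$.

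The proofs apply to any solution of (1)–(3), and one exists for the usual reason. Let $K$ be the transition matrix on pairs $(s,o)$, and let $\bar r(s,o)=\sum_a\pi(a|s,o)r(s,a)$. By substitution, the equations reduce to $(I-K)q=\bar r-J\mathbf 1$ for $q(s,o)=Q_\Omega(s,o)$. The unique stationary distribution $d$ spans the left null space of $I-K$ and annihilates the right side, so this system is solvable.

### Performance Difference and Policy Gradient

**Proof of Theorem 2.** Draw $(s,o)\sim\tilde d$ and run one time step with parameter $\tilde\theta$. Keep a *score*, read from the values at $\theta$ and updated after each event as follows.

| Event | Score before | Score after | Mean change, given the past |
|---|---|---|---|
| Action | $Q_\Omega(s,o)$ | $Q_U(s,o,a)$ | $\sum_a\Delta\pi(a\mid s,o)\,Q_U(s,o,a)$ |
| Move | $Q_U(s,o,a)$ | $W(s',o)$ | $J-r(s,a)$ |
| Test at level $\ell\ge1$ | $W(s',o^{0:\ell})$ | $W(s',o^{0:\ell-1})$ if $o^\ell$ terminates, else $Q_\Omega(s',o^{0:\ell})$ | $-\Delta\beta^\ell(s',o^{0:\ell})\,A_\Omega(s',o^{0:\ell})$ |
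| Selection at level $\ell$ | $Q_\Omega(s',o'^{0:\ell-1})$ | $Q_\Omega(s',o'^{0:\ell})$ | $\sum_{o'^\ell}\Delta\pi^\ell(o'^\ell\mid s',o'^{0:\ell-1})\,Q_\Omega(s',o'^{0:\ell})$ |

We verify the last column. For an action or a selection, the old score is the $\pi^\ell$-average of the possible new scores by (1), whereas the draw is made from $\tilde\pi^\ell$. The entry for the move is (2). For a test, the new score has mean $Q_\Omega-\tilde\beta^\ell A_\Omega$ by (4), and the old score is $Q_\Omega-\beta^\ell A_\Omega$ by (7).

Each event starts at the score where the previous one ended. When all of levels $1,\dots,N-1$ terminate, this uses $W(s',o^0)=Q_\Omega(s',o^0)$. The changes therefore sum to $Q_\Omega(s',o')-Q_\Omega(s,o)$. Both $(s,o)$ and $(s',o')$ have distribution $\tilde d$, so **the expected changes sum to zero.**

The move contributes $J-\tilde J$. For the other events, note that $(s,o,s')$ has distribution $\tilde\mu_\Omega$ and that the action always occurs. Given $(s,o,s')$, the test at level $\ell$ occurs with probability $\tilde B^{\ell+1}$. A selection at level $\ell$ under the options $o'^{0:\ell-1}$ occurs with probability $\tilde B^\ell\,\tilde P_{\pi,\beta}(o'^{0:\ell-1}|s',o^{0:\ell-1})$. These events thus contribute exactly the right side of (6), which must equal $\tilde J-J$. ∎

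**Proof of Theorem 1.** Let $\tilde\theta=\theta+h$ with $h\to0$. Since $\tilde d\tilde K=\tilde d$ and $\tilde K\to K$, every limit point of $\tilde d$ is stationary for $K$ and so equals $d$. By compactness of the simplex, $\tilde d\to d$. Hence $\tilde\mu_\Omega$, $\tilde B^\ell$ and $\tilde P_{\pi,\beta}$, which are polynomials in $\tilde d$ and the $\tilde\pi^k,\tilde\beta^k$, converge to their values at $\theta$.

Each of the finitely many terms in (6) is a product of these weights, a fixed value, and one increment $\Delta\pi^\ell$ or $\Delta\beta^\ell$. That increment equals $h\cdot\partial\pi^\ell/\partial\theta$ or $h\cdot\partial\beta^\ell/\partial\theta$, up to an error whose ratio to $\|h\|$ tends to zero. Writing $G$ for the right side of (5), we obtain

$$\frac{\tilde J-J-h\cdot G}{\|h\|}\longrightarrow0 .$$

Thus $J$ is differentiable at $\theta$ with gradient $G$. ∎

### Discounted Rewards and Infinite State Spaces

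Neither of the following remarks is needed above.

**Discounted rewards.** The same table proves the discounted theorem of Riemer et al. (2020). Fix $\gamma<1$ and a start $(s_0,o_0)$. Replace (2) by $Q_U=r+\gamma\sum_{s'}PW$, let $J=Q_\Omega(s_0,o_0)$, and let $d$ be the row of $(I-\gamma K)^{-1}$ indexed by $(s_0,o_0)$. Multiply the score by $\gamma^m$, where $m$ counts the moves made so far, and sum its changes over all time.

The total is $-J$, and in expectation the moves contribute $-\tilde J$. This gives (6) with an extra factor $\gamma$ on the test and selection terms. Since again $\tilde d\to d$, it gives (5) with the same factors.

**Infinite state spaces.** Read sums over states as integrals. The proof of Theorem 2 is unchanged whenever the stationary distributions exist and the rewards and values are bounded. Theorem 1 follows if, in addition, $\tilde d\to d$ in total variation and the ratios $\Delta\pi^\ell/\|h\|$ and $\Delta\beta^\ell/\|h\|$ are uniformly bounded. Indeed, after dividing (6) by $\|h\|$ the integrand is bounded. Replacing $\tilde d$ by $d$ then causes a vanishing error, and dominated convergence completes the argument.
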